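# Sparse Random Graphs and Bootstrap Means: Short Proofs of Theorems of Csörgő and Wu

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csörgő and Wu obtained necessary conditions for the strong law of large numbers for bootstrap means of independent, identically distributed, integrable observations. They worked in two models of resampling, and their main tool was a theorem on the sparsity of certain random graphs. We give a short proof of that theorem, and show that the necessary conditions can be reached without it. In both models, an elementary maximal inequality shows that almost sure convergence of the bootstrap mean with resample size $\lfloor n^{1/\alpha}\rfloor$, $\alpha\ge1$, forces the absolute moment of order $\alpha$ to be finite. This strengthens their theorem to the form they conjectured, and for $\alpha>1$ the condition is also sufficient. The same inequality, together with Rosenthal's, yields their two characterizations of complete convergence in a single proof.

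## 1. Introduction

Throughout, $X,X_0,X_1,\ldots$ are independent and identically distributed random variables with $\nu:=\mathbb E|X|<\infty$ and $\mu:=\mathbb E X$. Given positive integers $m_n$ and $N_n$, consider an array $\{Z_{n,j}:1\le j\le m_n,\ n\ge1\}$ that is independent of these observations. Its $n$th row consists of $m_n$ independent variables, each uniform on $\{0,\ldots,N_n-1\}$. The mean of the observations selected by that row is

$$M_n:=\frac1{m_n}\sum_{j=1}^{m_n}X_{Z_{n,j}}.$$

When $N_n=n$, this is the mean of Efron's [8] bootstrap sample, and we denote it by $\mu_n(m_n)$. When $m_n=n$ and $N_n=\lfloor n^\alpha\rfloor$, it is the average of a randomly rarefied sequence, and we denote it by $a_n(\alpha)$.

Sufficient conditions for $\mu_n(m_n)\to\mu$ almost surely go back to Athreya [2]. They were improved by Mikosch [14] and by Arenal-Gutiérrez, Matrán and Cuesta-Albertos [1]. The latter authors showed that it is enough to have $\mathbb E|X|^\alpha<\infty$ and $n^{1/\alpha}(\log n)/m_n\to0$ for some $\alpha\ge1$. The subject is surveyed in [6], and more general random weights are treated in [4] and [16].

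The first necessary conditions are due to Csörgő and Wu [7]. They specify the joint distribution of the rows by putting $Z_{n,j}=\lfloor N_nU_{n,j}\rfloor$, with variables $U_{n,j}$ uniform on $(0,1)$, in one of two ways. In the *triangular model* all the $U_{n,j}$ are independent. In the *single-sequence model* $U_{n,j}=U_j$ for one independent sequence $U_1,U_2,\ldots$.

The central results of [7] form a chain, valid in both models for $\alpha>3$. First, a sparsity theorem bounds the overlap between a row of the array defining $a_n(\alpha)$ and all later rows [7, Theorems 2.1 and 2.2]. In the single-sequence model its proof takes seven lemmas and an analysis of auxiliary bipartite graphs. Sparsity permits a reduction to the Erdős–Hsu–Robbins theorem [9, 11], which shows that $a_n(\alpha)\to\mu$ almost surely if and only if $\mathbb EX^2<\infty$ [7, Theorem 3.1]. An iteration based on the Baum–Katz theorem [3] then gives

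$$\mu_n(\lfloor n^{1/\alpha}\rfloor)\to\mu\ \text{ a.s.}\quad\Longrightarrow\quad \mathbb E|X|^\beta<\infty\ \text{ for all }1\le\beta<1+\alpha/3 \tag{1.1}$$

[7, Theorem 4.2]. Csörgő and Wu also characterize *complete* convergence, meaning that $\sum_n\mathbb P\{|M_n-\mu|>\varepsilon\}<\infty$ for all $\varepsilon>0$ [7, Theorems 3.2 and 4.3]; see [5] for later work on rates. Finally, they rule out resample sizes of order $\log n$ for nondegenerate $X$ [7, Theorem 4.1].

We prove all of these results here, without using any result of [7] or either of the two classical theorems just named. The only tool beyond a first course in measure-theoretic probability is Rosenthal's inequality, which is needed for sufficiency in complete convergence.

Two observations account for the simplification. The first concerns sparsity. The columns of the single-sequence array are independent, and apart from an unlikely event they increase after row $n$. An entry of row $n$ can therefore recur only in a column that stood lower in that row, or in a new column. Listing the recurring entries by size lets us integrate them out one at a time.

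The second observation is that a necessary moment condition does not require the means to be nearly independent. A single very large observation is likely to spoil a mean in which it takes part, so it suffices to know how soon the observations get selected. This proves (1.1) in a few lines, for all $\alpha\ge1$ and with the conclusion $\mathbb E|X|^\alpha<\infty$ conjectured in [7, Section 5].

The maximal inequality expressing the second observation (Lemma 3.3) has classical roots. Its proof uses the first-passage decomposition familiar from the inequalities of Lévy and Ottaviani. Bounding a tail from below by the effect of one large summand goes back to Erdős [9]. Counting the observations whose weight exceeds a given level is the device of Jamison, Orey and Pruitt [12] for weighted averages. Other debts are noted where they arise.

Sections 2, 3 and 4 deal with the graphs, the rarefied averages and the bootstrap means, respectively. Each gives its statements first and its proofs afterwards. The occupancy results [7, Theorems 2.3–2.5] are not needed and are not reproved.

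We use two simple facts repeatedly. If $N_n$ is strictly increasing, the columns of the single-sequence array are nondecreasing, and

$$\mathbb P\{\lfloor N_{n+1}U_j\rfloor=\lfloor N_nU_j\rfloor\}\le\mathbb P\{(N_{n+1}-N_n)U_j<1\}=\frac1{N_{n+1}-N_n}. \tag{1.2}$$

Also, by Fubini's theorem, an almost sure property of $\{M_n\}$ remains almost sure when the array is frozen at almost any of its realizations. We call such realizations *typical*.

## 2. Sparsity of the graphs generated by the rows

Let $m_n=n$ and $N_n=\lfloor n^\alpha\rfloor$. Take the positions $(n,j)$ of the array as vertices, and join two of them when their entries are equal. Let $W_n$ be the number of vertices in row $n$ that have a neighbour in a later row.

**Theorem 2.1.** *Let $\alpha>3$, and let $K$ be an integer with $K(\alpha-3)>1$. Then, in both models,*

$$\sum_{n=1}^\infty\mathbb P\{W_n\ge K\}<\infty.$$

If $\mathscr I_n$ is the multiset of entries in row $n$, then $|\mathscr I_n\cap\bigcup_{r>n}\mathscr I_r|\le W_n$. Hence the theorem contains [7, Theorems 2.1 and 2.2]. It also admits the constants given in [7, (2.1)], namely $K=\lceil(\alpha-2)/(\alpha-3)\rceil$ for $3<\alpha\le4$ and $K=1$ for $\alpha>4$.

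**Proof of Theorem 2.1.** Choose $\delta>0$ with $K(\alpha-3-\delta)>1$ and put $t_n=n^{2+\delta}$. Then $\sum_n(nt_n/N_n)^K<\infty$.

Let $T_n$ be the number of entries smaller than $N_n$ in the rows $r>n$. Row $r$ contributes a Binomial$(r,N_n/N_r)$ number of these. By Minkowski's inequality, which needs no independence between rows,

$$\mathbb ET_n=\sum_{r>n}\frac{rN_n}{N_r}=O(n^2),\qquad \sqrt{\operatorname{Var}T_n}\le\sum_{r>n}\Big(\frac{rN_n}{N_r}\Big)^{1/2}=O(n^{3/2}).$$

Chebyshev's inequality gives $\mathbb P\{T_n>t_n\}=O(n^{-1-2\delta})$. It therefore remains to show that $\mathbb P\{W_n\ge K,\ T_n\le t_n\}$ is summable.

In the triangular model, condition on the rows $r>n$. Then $W_n$ is binomial with $n$ trials and success probability at most $T_n/N_n$. So the probability in question is at most $(nt_n/N_n)^K$.

In the single-sequence model, let $A_n$ be the event that $Z_{n+1,j}>Z_{n,j}$ for all $j\le n$. By (1.2), $\mathbb P\{A_n^c\}=O(n^{2-\alpha})$, which is summable. Fix distinct $i_1,\ldots,i_K\le n$. Let $H_l$ be the set of values smaller than $N_n$ that occur in the rows $r>n$ outside the columns $i_l,\ldots,i_K$, and put

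$$E_l=\{Z_{n,i_l}\in H_l,\ |H_l|\le t_n\},\qquad l=1,\ldots,K.$$

The set $H_l$ and the events $E_1,\ldots,E_{l-1}$ are determined by the $U_j$ with $j\ne i_l$. Given these variables, $E_l$ has probability at most $t_n/N_n$. Consequently

$$\mathbb P\{E_1\cap\cdots\cap E_K\}\le(t_n/N_n)^K.$$

Now suppose that $A_n$ occurs, $T_n\le t_n$ and $W_n\ge K$. Pick $K$ of the vertices counted by $W_n$, and list their columns so that $Z_{n,i_1}\le\cdots\le Z_{n,i_K}$. For $s\ge l$ and $r>n$ we have

$$Z_{r,i_s}>Z_{n,i_s}\ge Z_{n,i_l}.$$

Thus the value $Z_{n,i_l}$ must recur outside the columns $i_l,\ldots,i_K$. Since also $|H_l|\le T_n\le t_n$, every $E_l$ occurs. There are at most $n^K$ possible lists, so

$$\mathbb P\{W_n\ge K,\ T_n\le t_n\}\le\mathbb P\{A_n^c\}+(nt_n/N_n)^K. \qquad\square$$

## 3. Rarefied averages and complete convergence

The first result is [7, Theorem 3.1], with the range $\alpha>3$ enlarged. Nothing from Section 2 is used from here on.

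**Theorem 3.1.** *Let $\alpha>2$. In either model, $a_n(\alpha)\to\mu$ almost surely if and only if $\mathbb EX^2<\infty$.*

Complete convergence involves only one row at a time, so the next theorem requires no choice of model.

**Theorem 3.2.** *Let $\beta\ge1$ and $m_n=\lfloor n^{1/\beta}\rfloor$, and suppose that $\liminf_n N_n/m_n>0$. Then $M_n\to\mu$ completely if and only if $\mathbb E|X|^{1+\beta}<\infty$.*

The case $\beta=1$ is [7, Theorem 3.2], and the case $N_n=n$ is [7, Theorem 4.3].

All our necessary moment conditions come from the following lemma. For a given array, let $b_k$ be the length of the shortest row containing the value $k$, with $b_k=\infty$ if no row contains it.

**Lemma 3.3.** *Let the array be nonrandom, with finitely or infinitely many rows. For $c>0$ and $C=c+2\nu$,*

$$\mathbb P\Big\{\sup_n|M_n|>c\Big\}\ge\frac12\Big(1-\prod_{k\ge0}\mathbb P\{|X|\le Cb_k\}\Big). \tag{3.1}$$

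*In particular, if $\sup_n|M_n|<\infty$ almost surely, then for some $C>0$*

$$\sum_{k\ge0}\mathbb P\{|X|>Cb_k\}<\infty. \tag{3.2}$$

**Proof.** Let $F_k$ be the event that $k$ is the first index with $|X_k|>Cb_k$. These events are disjoint, and their probabilities add up to the bracket in (3.1).

Suppose that $\mathbb P\{F_k\}>0$. Take a row $n$ of length $b_k$ containing $k$, and put

$$R=\frac1{m_n}\sum_{j:\,Z_{n,j}\ne k}|X_{Z_{n,j}}|.$$

Conditioning on $F_k$ leaves the law of $X_l$ unchanged for $l>k$. For $l<k$ it conditions $X_l$ on $|X_l|\le Cb_l$, which cannot increase the mean of $|X_l|$. Hence $\mathbb E(R\mid F_k)\le\nu$, and Markov's inequality gives $\mathbb P\{R\le2\nu\mid F_k\}\ge1/2$. On $F_k\cap\{R\le2\nu\}$ we have $|M_n|\ge|X_k|/b_k-R>c$. Summing over $k$ proves (3.1).

For the last assertion, choose $c$ so that the left side of (3.1) is less than $1/2$. The product is then positive, which implies (3.2). $\square$

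Call an entry of row $n$ a *repeat* if its value also occurs at another position in rows $1,\ldots,n$. Let $V_n$ be the number of repeats in row $n$. Entries that are not repeats have pairwise different values.

**Lemma 3.4.** *In either model, if $N_n$ is strictly increasing, then for $n\ge2$*

$$\mathbb EV_n\le m_n\Big(\frac{m_1+\cdots+m_n}{N_n}+\frac1{N_n-N_{n-1}}\Big).$$

**Proof.** An entry independent of $Z_{n,j}$ equals it with probability at most $1/N_n$. This covers all the other entries in rows $1,\ldots,n$, except those of column $j$ in the single-sequence model. By monotonicity, one of these can equal $Z_{n,j}$ only if $\lfloor N_{n-1}U_j\rfloor=\lfloor N_nU_j\rfloor$. Now apply (1.2). $\square$

**Proof of Theorem 3.1.** Sufficiency follows from Theorem 3.2 with $\beta=1$.

For necessity, Lemma 3.4 gives $\mathbb EV_n=O(n^{3-\alpha})$, so $\sum_nV_n/n^2<\infty$ almost surely. By Kronecker's lemma, $V_1+\cdots+V_n=o(n^2)$. The first $n$ rows thus contain $(1/2+o(1))n^2$ different values, almost surely.

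Fix a typical array with this property. Then $\#\{k:b_k<x\}\ge x^2/3$ for all large $x$. The series in (3.2) equals $\mathbb E\,\#\{k:b_k<|X|/C\}$, so its convergence implies $\mathbb EX^2<\infty$. $\square$

The sufficiency half of Theorem 3.2 follows the standard route of truncation and a high moment; compare [4, 16] for similar estimates with random weights. We use Rosenthal's inequality [15]: if $q\ge2$ and the $\xi_k$ are finitely many independent centred random variables, then

$$\mathbb E\Big|\sum_k\xi_k\Big|^q\le C_q\Big[\Big(\sum_k\mathbb E\xi_k^2\Big)^{q/2}+\sum_k\mathbb E|\xi_k|^q\Big],$$

where $C_q$ depends only on $q$.

**Proof of Theorem 3.2.** Write $m=m_n$ and $N=N_n$, and let $A=\sup_nm_n/N_n<\infty$. A given value $m$ is taken for those $n$ that lie in $[m^\beta,(m+1)^\beta)$. Their number is between two positive constant multiples of $m^{\beta-1}$.

*Necessity.* Put $c=|\mu|+1$, $C=c+2\nu$ and $p=\mathbb P\{|X|>Cm\}$. Markov's inequality gives $mp\le1/2$. The number $d$ of different values in row $n$ satisfies $d\le m$ and

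$$\mathbb Ed=N\big(1-(1-1/N)^m\big)\ge N(1-e^{-m/N})\ge\frac m{1+A}.$$

Condition on row $n$ and apply (3.1) to this row alone. Since $1-(1-p)^d\ge dp/2$ when $dp\le1$,

$$\mathbb P\{|M_n-\mu|>1\}\ge\frac12\,\mathbb E\big[1-(1-p)^d\big]\ge\frac{mp}{4(1+A)}.$$

Complete convergence therefore implies $\sum_mm^\beta\,\mathbb P\{|X|>Cm\}<\infty$, that is, $\mathbb E|X|^{1+\beta}<\infty$.

*Sufficiency.* Fix $\varepsilon>0$ and an integer $q>2\beta$; note that $q>1+\beta\ge2$. Let $\kappa_k$ be the multiplicity of $k$ in row $n$. It is Binomial$(m,1/N)$, so its $s$th factorial moment is at most $(m/N)^s\le A^{s-1}m/N$ for $s\ge1$. Hence $\mathbb E\sum_{k<N}\kappa_k^q=O(m)$. At most $m$ of the $\kappa_k$ are nonzero, so Hölder's inequality gives

$$\mathbb E\Big(\sum_k\kappa_k^2\Big)^{q/2}\le m^{q/2-1}\,\mathbb E\sum_k\kappa_k^q=O(m^{q/2}).$$

Put $\mu'=\mathbb E[XI(|X|\le m)]$ and $Y_k=X_kI(|X_k|\le m)-\mu'$, so that $\mathbb EY_k^2\le\mathbb EX^2<\infty$. Rosenthal's inequality, applied conditionally on the row, yields

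$$\mathbb E\Big|\sum_k\kappa_kY_k\Big|^q=O\Big(m^{q/2}+m\,\mathbb E\big[|X|^qI(|X|\le m)\big]\Big).$$

Outside an event of probability at most $m\,\mathbb P\{|X|>m\}$, we have $M_n=\mu'+m^{-1}\sum_k\kappa_kY_k$. Moreover $|\mu'-\mu|<\varepsilon/2$ for large $n$. By Markov's inequality,

$$\mathbb P\{|M_n-\mu|>\varepsilon\}=O\Big(m^{-q/2}+m\,\mathbb E\big[\min(1,|X|/m)^q\big]\Big).$$

This is summable over $n$. Indeed, $\sum_mm^{\beta-1-q/2}<\infty$, and splitting the next sum at $m=x$ shows that

$$\sum_{m\ge1}m^\beta\min(1,x/m)^q=O(x^{1+\beta})$$

uniformly in $x\ge0$. $\square$

## 4. Strong laws for bootstrap means

In this section $N_n=n$. Since $1+\alpha/3<\alpha$ for $\alpha>3$, the first theorem contains (1.1).

**Theorem 4.1.** *Let $\alpha\ge1$ and $m_n=\lfloor n^{1/\alpha}\rfloor$. If, in either model, $\mu_n(m_n)\to\mu$ almost surely, or merely $\sup_n|\mu_n(m_n)|<\infty$ almost surely, then $\mathbb E|X|^\alpha<\infty$.*

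For $\alpha>1$ the conclusion cannot be improved, as the following converse shows. It removes the logarithmic factors from [7, Theorem 4.4(i), (ii)] in that range.

**Theorem 4.2.** *Let $\alpha>1$, and suppose that $\mathbb E|X|^\alpha<\infty$ and $\liminf_nm_n/n^{1/\alpha}>0$. Then $\mu_n(m_n)\to\mu$ almost surely, whatever the joint distribution of the rows.*

The last result is [7, Theorem 4.1]. As in the original proof, we pass to a subsequence along which the rows are eventually disjoint. A direct estimate then replaces the symmetrization and the large deviation theorem used there.

**Theorem 4.3.** *If $m_n=O(\log n)$ and $\mu_n(m_n)\to\mu$ almost surely in either model, then $X=\mu$ almost surely.*

**Proof of Theorem 4.1.** We claim that $b_k=O(k^{1/\alpha})$ almost surely.

In the single-sequence model, the first entry of row $n=\lceil k/U_1\rceil$ equals $k$, for every $k\ge1$. Thus $b_k\le\lceil k/U_1\rceil^{1/\alpha}$.

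In the triangular model, the probability that rows $k+1,\ldots,2k$ all miss the value $k$ is at most

$$\prod_{n=k+1}^{2k}\Big(1-\frac1n\Big)^{m_k}=2^{-m_k}.$$

This is summable, so almost surely $b_k\le(2k)^{1/\alpha}$ for all large $k$. The claim follows.

Fix a typical array for which the claim holds. By (3.2), $\sum_k\mathbb P\{|X|>C'k^{1/\alpha}\}<\infty$ for some $C'>0$. This says that $\mathbb E|X|^\alpha<\infty$. $\square$

**Proof of Theorem 4.2.** As in [1] and [7], we use an exponential bound conditionally on the sequence $\mathbf X=\{X_k\}$. Fix $\varepsilon>0$ and, for $n\ge2$, put

$$\overline\mu_n=\frac1n\sum_{k<n}X_k,\qquad t=\frac{4\log n}{\varepsilon m_n},\qquad\eta_n=\frac1n\sum_{k<n}|X_k|\big(e^{t|X_k|}-1\big).$$

The inequality $e^x\le1+x+|x|(e^{|x|}-1)$ gives

$$\mathbb E\big[\exp(\pm tX_{Z_{n,j}})\mid\mathbf X\big]\le\exp(\pm t\overline\mu_n+t\eta_n).$$

By conditional independence within the row and Markov's inequality,

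$$\mathbb P\{|\mu_n(m_n)-\overline\mu_n|>\varepsilon\mid\mathbf X\}\le2e^{-m_nt(\varepsilon-\eta_n)}=2n^{-4(1-\eta_n/\varepsilon)}. \tag{4.1}$$

Since $\overline\mu_n\to\mu$ almost surely, the Borel–Cantelli lemma, applied conditionally, completes the proof once we show that $\eta_n\to0$ almost surely.

Let $L_n=\max_{k<n}|X_k|$ and $\gamma=\min(1,\alpha-1)$. As $e^y-1\le y^\gamma e^y$ for $y\ge0$,

$$\eta_n\le t^\gamma e^{tL_n}\cdot\frac1n\sum_{k<n}|X_k|^{1+\gamma}.$$

The average on the right is almost surely bounded, because $1+\gamma\le\alpha$. The moment assumption also gives $L_n=o(n^{1/\alpha})$ almost surely, while $t=O(n^{-1/\alpha}\log n)$. Hence $e^{tL_n}=n^{o(1)}$ and $\eta_n\le n^{-\gamma/\alpha+o(1)}\to0$. $\square$

**Proof of Theorem 4.3.** We may assume that $\mu=0$. Put $S_l=X_1+\cdots+X_l$ and $S_0=0$.

Keep only the rows numbered $1^3,2^3,\ldots$. They form an array of the same model, with $N_n=n^3$ and row lengths $l_n=m_{n^3}=O(\log n)$. For this array Lemma 3.4 gives $\mathbb EV_n=O(n^{-2}\log^2n)$. So, almost surely, all entries from some row onwards are different.

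Fix a typical array with this property. The corresponding means are eventually independent and distributed as $S_{l_n}/l_n$. By the second Borel–Cantelli lemma,

$$\sum_n\mathbb P\{S_{l_n}>\varepsilon l_n\}<\infty\quad\text{for all }\varepsilon>0. \tag{4.2}$$

If $X$ is nondegenerate, then $p:=\mathbb P\{X>a\}>0$ for some $a>0$. Let $0<\theta<1$. Requiring the first $\lceil\theta l\rceil$ summands to exceed $a$, we obtain

$$\mathbb P\{S_l>a\theta l/2\}\ge p^{\lceil\theta l\rceil}\,\mathbb P\{S_{l-\lceil\theta l\rceil}\ge-a\theta l/2\}.$$

The last probability is positive for each $l\ge1$, and it tends to $1$ by the law of large numbers. The right side is therefore at least $c_\theta p^{\theta l}$, for some $c_\theta>0$ not depending on $l$. If $\theta$ is small enough, then $p^{\theta l_n}\ge1/n$ for all large $n$. This contradicts (4.2) with $\varepsilon=a\theta/2$. $\square$

## 5. Remarks and remaining cases

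The sufficient conditions of [7, Theorem 4.4] can also be read off from (4.1). If $L_n(\log n)/m_n\to0$ almost surely, then

$$\eta_n\le\big(e^{tL_n}-1\big)\frac1n\sum_{k<n}|X_k|\to0,$$

and so $\mu_n(m_n)\to\mu$ almost surely. Criteria of this type are known; see [13]. The first Borel–Cantelli lemma verifies the hypothesis in each of the three cases of that theorem, where $\alpha\ge1$:

- If $\mathbb E[(|X|\log^+|X|)^\alpha]<\infty$, then $L_n=o(n^{1/\alpha}/\log n)$, so $\liminf m_n/n^{1/\alpha}>0$ suffices.
- If $\mathbb E|X|^\alpha<\infty$, then $L_n=o(n^{1/\alpha})$, so $\liminf m_n/(n^{1/\alpha}\log n)>0$ suffices.
- If $X$ has a finite moment generating function near zero, then $L_n=O(\log n)$, so $m_n/\log^2n\to\infty$ suffices.

Here and in Theorem 4.2, independence of the observations is used only through the strong law. Pairwise independence is therefore enough, by Etemadi's theorem [10] that the strong law holds for pairwise independent, identically distributed, integrable variables.

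Theorem 3.1 does not extend to $1<\alpha<2$. To see this, run the proof of Theorem 4.2 with $m_n=n$, taking the averages and the maximum over $k<\lfloor n^\alpha\rfloor$. If $\mathbb E|X|^\alpha<\infty$, this maximum is $o(n)$, and the same estimates give $a_n(\alpha)\to\mu$ almost surely, even when $\mathbb EX^2=\infty$.

We have not treated the boundary case $\alpha=2$ of Theorem 3.1, nor the exact moment condition for the strong law when $m_n=N_n=n$. The conjectures in [7, Section 5] about the graphs themselves are also left aside, since the moment conditions proved here do not depend on them.
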